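# ON PLANNING HORIZONS FOR $(s,S)$ POLICIES IN BOUNDED INVENTORY MODELS: ALMOST ALL PRICES AND A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veinott [18] gave a planning horizon theorem for nonstationary inventory models with a set-up cost. It applies when the stock is certain to be at or below the reorder point in some known period. Without such a period, the optimal first decision can depend on arbitrarily remote data. We show that this dependence is exceptional.

We consider models with backlogging, independent demands and positive set-up costs that satisfy Scarf's or Veinott's hypotheses throughout a range of unit prices. We assume uniform bounds on the costs, the stock levels, the second moments of demand, and the time needed to run down the stock. The data are otherwise arbitrary. Discounting is not required, and demands may be deterministic.

Let the unit price in period $i$ be moved by an independent amount, uniform on $[-\sigma_i,\sigma_i]$, where $\sigma_1\ge\sigma_2\ge\cdots>0$. For integer stock levels, every such model almost surely has a finite, exact planning horizon if and only if $\sum\sigma_i^2=\infty$. The probability that $n$ periods of data do not suffice falls exponentially in $\sigma_1^2+\cdots+\sigma_n^2$, and an example shows that no faster order of decay holds in general. For continuous stock levels, the influence of later data on the first decision obeys a bound of the same form. Only one number per period is perturbed, and the proof makes essential use of the $(s,S)$ structure. With bimodal costs, a horizon can fail to exist for every price sequence in the range.

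## 1. Model formulation

One item is reviewed in periods $1,2,\dots$. The demands $D_1,D_2,\dots$ are independent and nonnegative, and unfilled demand is backlogged. Let $x_i$ and $y_i$ be the inventory positions before and after ordering in period $i$. The order quantity is $z_i=y_i-x_i\ge0$, and $x_{i+1}=y_i-D_i$.

We require $y_i\in Y$, so that $x_i\in X$. In the *continuous case*, $Y=[0,Q]$ and $X=(-\infty,Q]$. In the *integer case*, $Q$ and the demands are integers, and $Y$ and $X$ consist of the integers in these intervals. The origin of the scale is arbitrary, so level $0$ may represent a backlog. In §4 we show how the usual unrestricted model reduces to this one.

An order for $z$ units in period $i$ costs $K_i\delta(z)+(c_i+\xi_i)z$, where $\delta(0)=0$ and $\delta(z)=1$ for $z>0$. Here $c_i$ is a nominal price and $\xi_i$ is the deviation from it. Let $\alpha_i$ be the discount factor of period $i$, and put $\beta_i=\alpha_1\cdots\alpha_{i-1}$. As in [18, §1], the nominal prices, the holding and shortage costs, and any fixed delivery lag can be absorbed into one period cost functions $G_i$. The $n$-period problem is then to minimize

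$$\sum_{i=1}^n\beta_iE[K_i\delta(z_i)+\xi_iz_i+G_i(y_i)].$$

It is solved by the following recursion, started from $U_n=G_n$:

$$\begin{aligned}
J_i(y)&=\xi_iy+U_i(y), && y\in Y,\\
f_i(x)&=\inf_{y\in Y,\ y\ge x}\{K_i\delta(y-x)+J_i(y)\}, && x\in X,\\
U_{i-1}(y)&=G_{i-1}(y)+\alpha_{i-1}E[f_i(y-D_{i-1})-\xi_i(y-D_{i-1})], && y\in Y.
\end{aligned}\tag{1}$$

The minimal cost from period $i$ onward is $f_i(x)-\xi_ix$. Note that $U_i$ does not depend on $\xi_1,\dots,\xi_i$. Let $S_i$ be the least minimizer of $J_i$, and let $s_i$ be the least $y\in Y$ with $J_i(y)\le K_i+J_i(S_i)$.

We write $\operatorname{osc}g=\sup g-\inf g$, and $\operatorname{var}g$ for the total variation of $g$. We assume that there are positive constants $Q,M,\sigma$ with $\sigma Q\le M$, and a positive integer $L$, for which the following conditions hold in all periods.

(i) $G_i$ is continuous on $Y$, and $\operatorname{var}G_i\le M$. Also $0<K_i\le M$, $0<\alpha_i\le1$, $K_i\ge\alpha_iK_{i+1}$, and $|\xi_i|\le\sigma$.

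(ii) $ED_i^2\le Q^2$, and the sum of any $L$ consecutive demands exceeds $Q$ with probability at least $1/2$.

(iii) One of the following two alternatives holds.

- (iii-a) Every $G_i$ is convex.
- (iii-b) There are numbers $m_i$ and $\eta_i$, with $D_i\ge\eta_i$, that have the following property. For every $|\theta|\le2\sigma$, the function $G_i(y)+\theta y$ is nonincreasing to the left and nondecreasing to the right of some point of $Y\cap[m_{i-1}-\eta_{i-1},\,m_i]$. For $i=1$ the lower limit is omitted.

Alternative (iii-a) is the hypothesis of Scarf [16]. Alternative (iii-b) is Veinott's hypothesis of unimodal costs with nearly rising minima, imposed throughout the range of prices. In the integer case it follows from his hypotheses on the $G_i$ whenever $|G_i(y+1)-G_i(y)|\ge2\sigma$ for all $i$ and $y$.

By (ii), the sum of $t$ consecutive demands is at most $Q$ with probability at most $p_t$, where

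$$p_t=2^{-\lfloor t/L\rfloor},\qquad \sum_{t\ge0}p_t=2L.\tag{2}$$

Fix an infinite sequence of data satisfying (i)–(iii). An *$n$-continuation* is a finite model with at least $n$ periods whose first $n$ periods have the given data. Under (iii-b), these data include $m_i$ and $\eta_i$. The later costs, prices and demand distributions are arbitrary, provided that the whole model satisfies (i)–(iii) with the same constants and the same alternative.

We call $n$ a *planning horizon* if all $n$-continuations have the same pair $(s_1,S_1)$. (The term *forecast horizon* is also in use.) If $n$ is a planning horizon, so is $n+1$. Let $H\le\infty$ be the least one. We also define

$$\rho_n=\sup\operatorname{osc}(U_1-U_1'),$$

where the supremum is over pairs of $n$-continuations. A first decision that is optimal for one $n$-continuation loses at most $\rho_n$ in any other.

Finally, let $\sigma\ge\sigma_1\ge\sigma_2\ge\cdots>0$. We let the $\xi_i$ be independent, with $\xi_i$ uniform on $[-\sigma_i,\sigma_i]$, and hold all other data fixed. The prices are drawn before the problem is solved, so the manager treats them as known data. We write $\mathbb P,\mathbb E$ for probability and expectation over prices, and $P,E$ for those over demands. Put

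$$a_i=(\sigma_iQ/M)^2\le1,\qquad A_n=a_1+\cdots+a_n.$$

## 2. The influence of the distant future

The object of this section is to prove that, under (i)–(iii),

$$\mathbb E\rho_n\le64\,LM\,2^{-A_n/\tau},\qquad \tau=CL^{12},\tag{3}$$

where $C$ is an absolute constant. The supremum over continuations lies inside the expectation. Thus the future may be chosen adversely, with full knowledge of the first $n$ prices. In §3 we deduce the criterion $\sum\sigma_i^2=\infty$ for exact horizons in the integer case.

Planning horizons with a set-up cost go back to Wagner and Whitin [19]; see [4] for a bibliography. Their test, like the later one of Federgruen and Tzur [9], recognizes a horizon in a deterministic problem but does not assert that one exists. For random demands, Theorem 3 of [18] supplies a horizon when the stock entering some period is certain to be at or below that period's reorder point. This is a severe requirement when an order typically covers several periods.

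The general existence theorems known to us rest on other assumptions.

- Bean and Smith [2], Bès and Sethi [3], and the authors of [6] use discounting, together with uniqueness of the optimal decision or a related well-posedness condition.
- Hopp, Bean and Smith [11] use ergodicity of the transition laws.
- Morton [15] and Cheevaprawatdomrong and Smith [7] treat inventory models without a set-up cost.
- Chand, Sethi and Proth [5] allow a set-up cost without discounting. Their demands are deterministic, and their data are constant over an initial stretch of periods.

Conditions (i)–(iii) imply none of these assumptions, and by themselves they do not yield a horizon (Example 1).

Perturbing arbitrary data at random is the viewpoint of smoothed analysis [17]. Decay of influence in other optimization problems with random costs is studied in [10]. Our proof is closest to the argument of Imry and Ma [12] and Aizenman and Wehr [1] in statistical mechanics, in which random fluctuations in the bulk outweigh the effect of the boundary. Dario, Harel and Peled [8, Theorem 2] give a quantitative form of that argument for averages with deterministic weights. We need weights that depend on the prices themselves, and Lemma 3 allows this when the dependence is one-sided.

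A second difficulty is that a single price cannot perturb the costs of different stock levels independently. Lemma 4 overcomes this by using the fact that all orders in a given period go to the same level.

We start with the structure of the optimal policy. Let $\mathcal C_i$ be the set of bounded, lower semicontinuous functions $U$ on $Y$ with the following property.

- Under (iii-a), $U$ is $K_i$-convex. That is, $U(y)\le\kappa U(x)+(1-\kappa)[U(z)+K_i]$ whenever $x\le z$, $0\le\kappa\le1$ and $y=\kappa x+(1-\kappa)z$.
- Under (iii-b), $U(y)=G_i(y)+\theta y+u(y)$ with $|\theta|\le\sigma$. Here $u$ is nonincreasing for $y\le m_i$, and $u(y)\le u(y')+K_i$ for $y\le y'$.

The set $\mathcal C_i$ is convex, contains $G_i$, and is closed under the addition of constants. Part (a) of the next lemma is the theorem of Scarf and Veinott, in the form that we need.

**LEMMA 1.** (a) *If $U_i\in\mathcal C_i$, then $J_i$ is nonincreasing for $y\le s_i$,*

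$$f_i(x)=\begin{cases}K_i+J_i(S_i)&\text{if }x<s_i,\\ J_i(x)&\text{if }x\ge s_i,\end{cases}\tag{4}$$

*and $U_{i-1}\in\mathcal C_{i-1}$.*

(b) *In every finite model satisfying* (i)–(iii), *$\operatorname{var}U_i\le8LM$ and $\operatorname{var}f_i\le9LM$.*

*Proof.* We drop the index $i$ where possible and put $\hat J=K+J(S)$. The numbers $s\le S$ exist by lower semicontinuity. To prove (4) it suffices to show that

$$J(x)\le K+J(z),\qquad s\le x\le z.\tag{5}$$

Assume (iii-a). Since $J(s)\le K+J(z)$, $K$-convexity at the points $s\le x\le z$ gives (5). If $x<x'\le s$, then $K$-convexity at $x,x',S$ and the inequality $J(x)>\hat J$ give $J(x')\le J(x)$.

We next check that $f$ is $K$-convex at $x<y<z$. Only the case $x<s$ needs attention, and then $f(x)=\hat J\le f(z)+K$. The required inequality is immediate if $f(y)\le\hat J$. Otherwise $y>S$, and we apply the $K$-convexity of $J$ at $S,y,z$. Replacing $S$ by $x$ only increases the right side, because it moves weight to the larger term $J(z)+K$ and replaces $J(S)$ by $\hat J$. Thus $f$ is $K$-convex, and $U_{i-1}$ is $K_{i-1}$-convex by (i).

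Assume (iii-b), and let $m$ be the point that it provides for $G_i(y)+(\theta+\xi_i)y$. Then $J$ is nonincreasing for $y\le m$, and $J(x)\le K+J(z)$ for $m\le x\le z$. Hence $s\le m$, (5) holds, and $f$ is nonincreasing for $x\le m$. From (1), $f(x)\le K+f(x')$ for $x\le x'$. Since $y\le m_{i-1}$ implies $y-D_{i-1}\le m$, the function $U_{i-1}$ has the required form, with $\theta=-\alpha_{i-1}\xi_i$.

In both cases (4) shows that $f$ is bounded and lower semicontinuous. By Fatou's lemma, so is $U_{i-1}$. This proves (a).

For (b), let $\operatorname{var}_xg$ be the variation of $g$ on the part of its domain in $(-\infty,x]$, taken as zero if that part is empty. The jump of $f_i$ at $s_i$ is at most $K_i$ in size, so $\operatorname{var}_xf_i\le M+\operatorname{var}_xJ_i$. Hence, for $y\in Y$,

$$\operatorname{var}_yJ_i\le 4M+E\operatorname{var}_{y-D_i}J_{i+1},$$

where the last term is absent in the final period. The same bound holds for $\operatorname{var}_yU_i$. Iterating and using (2) proves (b). ∎

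Call $U$ *regular* for period $t$ if $U\in\mathcal C_t$ and $\operatorname{var}U\le8LM$. The regular functions form a convex set. By Lemma 1, this set contains the function $U_t$ of every $n$-continuation with $n\ge t$.

Now run (1) backward, with the same data, from two regular functions $U_t$ and $U_t'$. For $j\le t$ put

$$\Gamma_j=U_j-U_j'=J_j-J_j',\qquad \Delta_j=f_j-f_j',\qquad W_j=\min J_j-\min J_j'.$$

The number $W_j$ and all values of $\Delta_j$ lie between $\inf\Gamma_j$ and $\sup\Gamma_j$. Moreover

$$\Gamma_{j-1}(y)=\alpha_{j-1}E\Delta_j(y-D_{j-1}).\tag{6}$$

Hence $\operatorname{osc}\Gamma_j$ and $\sup|\Gamma_j|$ do not increase as $j$ decreases. Adding a constant to $U_t$ changes the earlier functions only by constants.

The first part of the next lemma is an inequality of the kind used by Lasota and Yorke [14] in ergodic theory.

**LEMMA 2.** (a) *For $j<t$,*

$$\operatorname{var}\Gamma_j\le4L\max_{j<k\le t}|W_k|+p_{t-j}\,(|\Gamma_t(0)|+\operatorname{var}\Gamma_t).\tag{7}$$

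(b) *With the other prices fixed, the variation of $W_j$ as a function of $\xi_j$ is at most $\operatorname{var}\Gamma_j$.*

*Proof.* Put $|\Gamma|_x=|\Gamma(0)|+\operatorname{var}_x\Gamma$ for $x\ge0$, and $|\Gamma|_x=0$ for $x<0$. We claim that in each period

$$\operatorname{var}_x\Delta\le|W|+|\Gamma|_x.\tag{8}$$

By symmetry we may assume $s\le s'$. To the left of $s$ we have $\Delta=W$, so let $x\ge s$. From $s$ onward, $\Delta=\Gamma+\psi$, where $\psi=J'-f'$. By Lemma 1, $\psi$ is nonnegative and nonincreasing.

If $s=s'$, then $\psi(s)=0$. If $s<s'$, then $W-\Delta(s)=K+J(S)-J(s)\ge0$. In either case

$$|W-\Delta(s)|+\psi(s)=|W-\Gamma(s)|.$$

So $\operatorname{var}_x\Delta$ is at most $|W-\Gamma(s)|$ plus the variation of $\Gamma$ on $[s,x]$. This proves (8).

From (6) and (8), for $y\in Y$,

$$|\Gamma_j|_y\le|W_{j+1}|+E\operatorname{var}_{y-D_j}\Delta_{j+1}\le2|W_{j+1}|+E|\Gamma_{j+1}|_{y-D_j}.$$

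Iterating and using (2) gives (7).

For (b), let $y(\theta,c)$ minimize $cy+U_j'(y)+\theta\Gamma_j(y)$, where $0\le\theta\le1$. Any choice of minimizers is nonincreasing in $c$. The minimum value is concave and Lipschitz in $\theta$, and its derivative is $\Gamma_j(y(\theta,c))$ wherever it exists. Hence, at $\xi_j=c$,

$$W_j=\int_0^1\Gamma_j(y(\theta,c))\,d\theta.$$

For each $\theta$ the integrand has variation at most $\operatorname{var}\Gamma_j$ in $c$, and (b) follows. ∎

We measure differences in the seminorm

$$\|\Gamma\|=\max\{\operatorname{osc}\Gamma,\ \operatorname{var}\Gamma/(8L)\}.$$

Normalizing so that $\Gamma_t(0)=0$ in (7) gives $\operatorname{var}\Gamma_j\le4L\operatorname{osc}\Gamma_t+p_{t-j}\operatorname{var}\Gamma_t$. Therefore

$$\begin{aligned}
\operatorname{var}\Gamma_j&\le12L\|\Gamma_t\| &&\text{if } j\le t,\\
\|\Gamma_j\|&\le\|\Gamma_t\| &&\text{if } j\le t-L,\\
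\|\Gamma_j\|&\le\operatorname{osc}\Gamma_t+\tfrac18\|\Gamma_t\| &&\text{if } j\le t-3L.
\end{aligned}\tag{9}$$

The next lemma makes no reference to inventories. Let $\xi$ be uniform on $\Omega=\prod_{j=1}^T[-\sigma_j,\sigma_j]$, and put $\bar\sigma^2=\sum_{j=1}^T\sigma_j^2$. Let $q,B>0$, and let $V$ be a function on $\Omega$ that is Lipschitz with constant $q$ in each coordinate. Call $g\in[0,q]^T$ a *near-gradient* at $\xi$ if

$$V(\xi')\le V(\xi)+g\cdot(\xi'-\xi)+B\quad\text{for all }\xi'\in\Omega.\tag{10}$$

**LEMMA 3.** *For each $j$, let $w_j$ be a Borel function of $(\xi_j,\dots,\xi_T)$ with values in $[0,1]$. Suppose that its variation in $\xi_j$ is at most $v$, where $v\ge1$. Let $0<\varepsilon\le1/4$, and suppose that $\bar\sigma\ge vB/(\varepsilon^3q)$. Then there is a Borel function $Z$ on $\Omega$ with $\mathbb EZ\le13\varepsilon q\bar\sigma^2$ such that*

$$\sum_j\sigma_j^2\,w_j\,(g_j'-g_j)\le Z(\xi)$$

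*for all $\xi$ and all near-gradients $g,g'$ at $\xi$.*

*Proof.* The proof has three steps.

(a) *We remove the dependence of $w_j$ on its own coordinate.* Put $h_j=\varepsilon\sigma_j/v$, and let

$$\varphi_j(u)=h_j^{-1}\cos^2(\pi u/2h_j),\qquad|u|\le h_j,$$

with $\varphi_j=0$ elsewhere. Let $\mu_j=\xi_j+\zeta_j$, where the $\zeta_j$ are independent auxiliary variables with densities $\varphi_j$. Call $j$ *inner* if $|\mu_j|\le\sigma_j-2h_j$. Given $\mu=(\mu_j)$, the $\xi_j$ are independent, and for inner $j$ the density of $\xi_j$ is $\varphi_j(\cdot-\mu_j)$.

Put $\bar w_j=w_j(\mu_j,\xi_{j+1},\dots,\xi_T)$ if $j$ is inner, and $\bar w_j=0$ otherwise. The probability that $j$ is not inner is at most $3h_j/\sigma_j\le3\varepsilon$. The variation of $w_j$ in its first argument over $[\xi_j-h_j,\xi_j+h_j]\cap[-\sigma_j,\sigma_j]$ has mean at most $vh_j/\sigma_j=\varepsilon$. Hence

$$\mathbb E|w_j-\bar w_j|\le4\varepsilon.\tag{11}$$

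Put $r=\varepsilon^2/(v\bar\sigma)$ and $b_j=r\sigma_j^2\bar w_j$. Then $0\le b_j/h_j\le\varepsilon\sigma_j/\bar\sigma$, and $\xi\pm b\in\Omega$. Apply (10) to $g$ at $\xi+b$ and to $g'$ at $\xi-b$. This gives

$$\sum_j\sigma_j^2w_j(g_j'-g_j)\le q\sum_j\sigma_j^2|w_j-\bar w_j|+\frac{2B+\Lambda}{r},\tag{12}$$

where $\Lambda=2V(\xi)-V(\xi+b)-V(\xi-b)$.

(b) *The shifts hardly change the distribution of $\xi$.* Let $b^j=(b_1,\dots,b_j,0,\dots,0)$. Condition on $\mu$ and on $\xi_{j+1},\dots,\xi_T$. We claim that the laws of $\xi+b^{j-1}$ and $\xi-b^j$ are each within total variation distance $\pi\varepsilon/2$ of the law of $\xi$.

As in [13], we use the affinity $\int\sqrt{\phi\phi'}$ of two densities $\phi,\phi'$. Since $\int[(\sqrt{\varphi_i})']^2=\pi^2/(4h_i^2)$, the affinity of $\varphi_i$ and its translate by $u$ is at least $1-\pi^2u^2/(8h_i^2)$.

The shift of coordinate $i$ depends only on coordinates with larger index, and it vanishes unless $i$ is inner. Each of the two maps can therefore be inverted one coordinate at a time. Given the shifted coordinates with larger index, the $i$th shifted coordinate has a translate of its original density. Integrating over coordinates $1,2,\dots,j$ in turn, we find that the joint affinity is at least

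$$\prod_{i\le j}\Big(1-\frac{\pi^2\varepsilon^2\sigma_i^2}{8\bar\sigma^2}\Big)\ge1-\frac{\pi^2\varepsilon^2}8.$$

Two laws with affinity $u$ are within distance $\sqrt{1-u^2}\le\sqrt{2(1-u)}$. This proves the claim.

(c) *The second difference $\Lambda$ has small mean.* Let $e_j$ be the $j$th unit vector. Put $\Psi_j(u)=V(u+b_je_j)-V(u)$ where this is defined, and $\Psi_j=0$ elsewhere. Telescoping gives

$$\Lambda=\sum_j\big[\Psi_j(\xi-b^j)-\Psi_j(\xi+b^{j-1})\big].$$

Under the conditioning of (b), $b_j$ is constant. So $\Psi_j$ is a fixed function, with oscillation at most $2qr\sigma_j^2$. By (b), the $j$th term has mean at most $2\pi\varepsilon qr\sigma_j^2$. Thus $\mathbb E\Lambda/r\le2\pi\varepsilon q\bar\sigma^2$.

The hypothesis on $\bar\sigma$ says that $B/r\le\varepsilon q\bar\sigma^2$. Using (11), we see that the right side of (12) has mean at most $(6+2\pi)\varepsilon q\bar\sigma^2$. Take $Z$ to be its average over the $\zeta_j$. ∎

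**LEMMA 4.** *Put $\Theta=10^{23}L^{10}$. Let $U_t$ and $U_t'$ be fixed regular functions, and suppose that $a_{k+1}+\cdots+a_t\ge\Theta$. Then*

$$\mathbb E\operatorname{osc}\Gamma_k\le\tfrac14\|\Gamma_t\|.$$

*Proof.* Renumber the periods $k+1,\dots,t$ as $1,\dots,T$, with $\beta_1=1$. Put $A=\sum_{j=1}^Ta_j$ and $d=\|\Gamma_T\|$. By (6), it suffices to prove that $\mathbb E\operatorname{osc}\Delta_1\le d/4$.

The case $d=0$ is trivial. The line segment from $U_T$ to $U_T'$ consists of regular functions. By cutting it into equal parts and using the triangle inequality, we may assume that $0<d\le\min_jK_j$. After adding a constant we have $0\le\Gamma_T\le d$. Then every $\Gamma_j$, $\Delta_j$ and $W_j$ takes its values in $[0,d]$.

Put $w_j=W_j/d$. This is a continuous function of $(\xi_j,\dots,\xi_T)$. By Lemma 2(b) and (9), its variation in $\xi_j$ is at most $12L$.

(a) *We compare the two policies in one period.* Since $\operatorname{osc}\Gamma_j\le K_j$, we have $J_j'(S_j)\le J_j'(S_j')+K_j$. Hence $s_j'\le S_j$.

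Suppose that the rule $(s_j',S_j')$ takes $x$ to $y$. This decision is feasible in the unprimed problem. If it places an order, then $x<s_j'\le S_j$, so ordering up to $S_j$ is feasible as well. It follows that

$$\Delta_j(x)\le\Gamma_j(y),\qquad\text{and}\qquad\Delta_j(x)\le W_j\ \text{ if }y>x.\tag{13}$$

By symmetry, the reverse inequalities hold for the rule $(s_j,S_j)$.

(b) *The order quantities reveal the value of $\Delta_1$.* Fix the prices. Start from a level $x\in X$ with $|x|\le Q$, and follow the primed policy. Put $g_j'=\beta_jEz_j$. For every feasible policy, $z_1\le2Q$ and $z_j\le Q+D_{j-1}$ for $j>1$. Thus $0\le g_j'\le2Q$.

By (6) and (13), $\omega_j=\beta_j\Delta_j(x_j)/d$ is a submartingale with values in $[0,1]$. Let $\hat\omega_j\le\omega_j$ be its martingale part, with $\hat\omega_1=\omega_1$. Since

$$E(\hat\omega_{j+1}-\hat\omega_j)^2\le E\omega_{j+1}^2-E\omega_j^2,$$

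the variance of $\hat\omega_T$ is at most $1$. Put $I=\sum_ja_jz_j$. Each $z_j$ is nonnegative and is known in period $j$, so the second part of (13) gives

$$\sum_ja_jw_jg_j'\ge E\sum_ja_j\omega_jz_j\ge E\sum_ja_j\hat\omega_jz_j=E(\hat\omega_TI).$$

With the convention $a_{T+1}=0$, summation by parts gives

$$I=\sum_{j=2}^Ta_jD_{j-1}+\sum_{j=1}^T(a_j-a_{j+1})y_j-a_1x.$$

The second sum lies in $[0,Q]$, because the $a_j$ are nonincreasing and at most $1$. Let $\bar D$ be the mean of the first sum; it does not depend on the policy. Then $|EI-\bar D|\le2Q$. By (ii), the standard deviation of $I$ is at most $Q\sqrt A+Q$. The Cauchy–Schwarz inequality now yields

$$\sum_ja_jw_jg_j'\ge\bar D\,\Delta_1(x)/d-4Q\sqrt A.$$

Next follow the unprimed policy from a level $\tilde x\in X$ with $|\tilde x|\le Q$, and define $g_j$ in the same way. The process $\omega_j$ is now a supermartingale, and the same reasoning gives $\sum_ja_jw_jg_j\le\bar D\Delta_1(\tilde x)/d+4Q\sqrt A$. Therefore

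$$\bar D\,\frac{\Delta_1(x)-\Delta_1(\tilde x)}d\le\sum_ja_jw_j(g_j'-g_j)+8Q\sqrt A.\tag{14}$$

Any $L$ consecutive demands have total mean at least $Q/2$. Hence

$$\bar D\ge\frac Q2\sum_{l\ge1,\ lL<T}a_{lL+1}\ge\frac{Q(A-L)}{2L}\ge\frac{QA}{4L}.\tag{15}$$

(c) *Both $g$ and $g'$ are near-gradients of one function.* Let $V(\xi;x,U)$ be the minimal cost $f_1(x)-\xi_1x$ when (1) starts from $U_T=U$. Put $V(\xi)=V(\xi;0,G_T)$. The cost of a fixed policy is affine in $\xi$, with coefficients $\beta_jEz_j\in[0,2Q]$. So $V$ is Lipschitz with constant $q=2Q$ in each coordinate. Also,

$$V(\xi';x,U_T')\le V(\xi;x,U_T')+g'\cdot(\xi'-\xi)\quad\text{for all }\xi'\in\Omega.$$

As the prices vary, $V(\xi;x,U_T')-V(\xi;x,G_T)$ stays in an interval of length at most $\operatorname{osc}(U_T'-G_T)\le9LM$. By Lemma 1(b), $|V(\xi;x,G_T)-V(\xi)|\le10LM$. Hence $g'$ satisfies (10) with $B=30LM$. The same holds for $g$.

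(d) *We apply Lemma 3.* Take $v=12L$ and $\varepsilon=1/(1000L)$. Here $\bar\sigma=M\sqrt A/Q$, so the condition on $\bar\sigma$ reads $\sqrt A\ge1.8\cdot10^{11}L^5$. This holds because $A\ge\Theta$.

Thus, simultaneously for all $x$ and $\tilde x$, the sum in (14) is at most $(Q/M)^2Z$. This variable has mean at most $26\varepsilon QA$. Since $\Delta_1$ is constant for $x<0$, the restriction $|x|\le Q$ does not change its oscillation. By (14) and (15),

$$\mathbb E\operatorname{osc}\Delta_1\le(104L\varepsilon+32L/\sqrt A)\,d\le d/4.\qquad∎$$

Lemma 4 concerns one pair of futures, fixed in advance. It remains to treat all futures at once.

**THEOREM 1.** *If* (i)–(iii) *hold, then* (3) *holds for all $n$, in both the continuous and the integer case. In particular, if $\sum\sigma_i^2=\infty$, then $\rho_n\to0$ almost surely.*

*Proof.* For $t\le n$, let $\mathcal U_t$ be the set of functions $U_t$ that arise from $n$-continuations, and let $d_t$ be its diameter in $\|\cdot\|$. The members of $\mathcal U_t$ are regular, so $d_t\le16LM$. The set depends on the prices only through $\xi_{t+1},\dots,\xi_n$. Both $d_t$ and $\rho_n$ are suprema of continuous functions of the prices, so they are measurable. Also $\rho_n\le d_1$.

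Divide the periods $2,\dots,n$, from the left, into consecutive *blocks* on each of which $\Theta\le\sum a_j<\Theta+1$. An incomplete block may be left over. Every block has at least $\Theta$ periods. Passing backward through the block $k+1,\dots,t$ turns $U_t$ into $U_k$ and uses only the prices of that block. Put

$$\kappa=\lceil\log_2(128L)\rceil,\qquad \ell=\kappa L,\qquad \nu=\kappa^2L+5.$$

(a) *Two blocks halve the expected distance between a fixed pair in $\mathcal U_t$.* Let the distance be $d$. After the first block it is at most $d$ by (9), and the expected oscillation is at most $d/4$ by Lemma 4. By the last line of (9), the expected distance after the second block is at most $d/4+d/8$.

(b) *After one block, $\mathcal U_t$ splits into at most $2^{\kappa^2L}$ classes, each of diameter at most $d_t/8$.* Write $d=d_t$, and assume $d>0$. Fix $U^*\in\mathcal U_t$, and add constants so that every member agrees with $U^*$ at $0$. Then $|U-U^*|\le d$ for every member $U$. Hence the vector

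$$(\min J_k-\min J_k^*)_{t-\ell<k\le t}$$

lies in $[-d,d]^\ell$. Partition this cube into $(128L)^\ell\le2^{\kappa^2L}$ cubes of side $d/(64L)$. For two members whose vectors lie in the same small cube, (7) gives

$$\|\Gamma_{t-\ell}\|\le\operatorname{var}\Gamma_{t-\ell}\le4L\cdot\frac d{64L}+2^{-\kappa}\cdot8Ld\le\frac d8.$$

The block has at least $\ell+L$ periods. So by (9), this bound still holds after the whole block, and in all earlier periods.

(c) *A run of $2\nu+1$ blocks halves the expected diameter.* Condition on the prices after period $t$ and on those of the first block traversed. Choose one representative from each class in (b). At this point each representative is within distance $d$ of the image of $U^*$.

Now apply (a) $\nu$ times, conditioning each time on the prices already used. At the end, each representative has expected distance at most $2^{-\nu}d$ from the image of $U^*$. The largest of these distances therefore has mean at most $2^{\kappa^2L-\nu}d=d/32$. Every member is still within $d/8$ of its representative. So the expected diameter is at most $2(d/8+d/32)<d/2$.

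(d) *Conclusion.* Choose the absolute constant $C$ so that $\tau=CL^{12}\ge(2\nu+1)(\Theta+1)$ for all $L$. Starting from period $2$, there are at least $\lfloor(A_n-1)/\tau\rfloor$ consecutive runs of $2\nu+1$ blocks. Applying (c) to each of them, from the last to the first, gives

$$\mathbb Ed_1\le16LM\,2^{-\lfloor(A_n-1)/\tau\rfloor}\le64LM\,2^{-A_n/\tau}.$$

This proves (3). The final assertion follows because $\rho_n$ is nonincreasing in $n$. ∎

## 3. Planning horizons and counterexamples

Theorem 1 concerns costs. We now use the first price $\xi_1$, on which $U_1$ and $\rho_n$ do not depend, to pass from costs to decisions.

**THEOREM 2.** *Suppose that* (i)–(iii) *hold.*

(a) *In the integer case,*

$$\mathbb P(H>n)\le256\,LQ^2\,(M/\sigma_1)\,2^{-A_n/\tau}.\tag{16}$$

(b) *In either case, fix an initial level $x$. The levels $y_1$ that are optimal for at least one $n$-continuation all lie in a random interval whose expected length is at most $16\sqrt{LMQ/\sigma_1}\;2^{-A_n/(2\tau)}$.*

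*Proof.* Let $U_1$ and $J_1$ belong to the $n$-period model, which is itself an $n$-continuation. In any other $n$-continuation, each difference $J_1(y)-J_1(y')$ changes by at most $\rho_n$.

For (a), suppose that for all $y\ne y'$ this difference is farther than $\rho_n$ from both $0$ and $K_1$. Then all $n$-continuations have the same $S_1$ and the same $s_1$. There are $2Q(Q+1)$ conditions here. Given $\xi_2,\dots,\xi_n$, each fails only for $\xi_1$ in an interval of length at most $2\rho_n$. Hence $\mathbb P(H>n)\le4Q^2\,\mathbb E\rho_n/\sigma_1$, and (16) follows from (3).

For (b), define for real $c$

$$\psi(c)=\inf_{y\in Y,\ y\ge x}\{K_1\delta(y-x)+cy+U_1(y)\}.$$

This function is concave, with slopes in $[0,Q]$. If $y$ is optimal for some $n$-continuation, then $\psi(\xi_1\pm u)\le\psi(\xi_1)+\rho_n\pm uy$ for every $u>0$. These two inequalities confine $y$ to an interval of length

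$$[\,2\rho_n+2\psi(\xi_1)-\psi(\xi_1+u)-\psi(\xi_1-u)\,]/u.$$

The function $2\psi(c)-\psi(c+u)-\psi(c-u)$ is nonnegative, and its integral over the line is at most $u^2Q$. So the expected length is at most $2\bar\rho/u+uQ/(2\sigma_1)$, where $\bar\rho$ is the bound in (3). Take $u=2\sqrt{\sigma_1\bar\rho/Q}$. ∎

The next example shows that $\sum\sigma_i^2$ is the right measure of the perturbation.

*Example 1.* Let $Y=\{0,1\}$, $D_i=1$, $K_i=2$, $\alpha_i=1$, and $\sigma\le1/100$. Let $G_1(y)=3y/2$, and $G_i(y)=y$ for $i\ge2$. Each order covers either one period or two. Conditions (i) and (ii) hold with $Q=1$ and $L=M=2$, and both alternatives in (iii) hold, with $m_i=\eta_i=0$. We claim that

$$\mathbb P(H>n)\ge4^{-1-40000A_n}.\tag{17}$$

Consider the two $n$-continuations that add one period, with $\xi_{n+1}=0$ and with $G_{n+1}(y)$ equal to $-y/4$ or $-3y/4$. Under (iii-b), take $m_{n+1}=1$. Put $e_i=J_i(1)-J_i(0)$. If $-2\le e_{i+1}\le0$, then $f_{i+1}(0)-f_{i+1}(-1)=-2-e_{i+1}$, and so

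$$e_i=G_i(1)-2+\xi_i-\xi_{i+1}-e_{i+1}.$$

Put $u_1=e_1-\xi_1$, and $u_i=e_i-\xi_i+\frac12$ for $i\ge2$. The recursion becomes $u_i=-u_{i+1}-2\xi_{i+1}$, with $u_{n+1}=\pm\frac14$. Writing $T_k=\sum_{j=2}^k(-1)^j\xi_j$, we obtain

$$(-1)^iu_i=(-1)^{n+1}u_{n+1}+2(T_n-T_i),\qquad i\le n,$$

as long as the recursion applies.

Suppose that $|T_k|\le1/32$ for all $k\le n$. Backward induction then shows that $\frac18\le|u_i|\le\frac38$, and that $-1\le e_i\le0$ for $i\ge2$. Thus the recursion applies throughout, and $e_1$ has opposite signs in the two continuations. So $S_1=0$ in one of them and $S_1=1$ in the other, and $H>n$. In particular, $H=\infty$ at the nominal prices.

To estimate the probability of this event, divide $2,\dots,n$ into at most $1+10^4\sum_{j\le n}\sigma_j^2=1+40000A_n$ consecutive groups, each with $\sum\sigma_j^2\le2\cdot10^{-4}$. By Kolmogorov's inequality, the partial sums within a group stay in $[-1/64,1/64]$ with probability at least $1/2$. By symmetry, with conditional probability at least $1/4$ they do so and the product of the group total with the sum of all earlier groups is nonpositive. If this happens in every group, then $|T_k|\le1/64$ at the ends of groups and $|T_k|\le1/32$ everywhere. This proves (17).

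**THEOREM 3.** *Let $\sigma_1\ge\sigma_2\ge\cdots>0$. The following statements are equivalent.*

(a) $\sum_i\sigma_i^2=\infty$.

(b) *Every integer model that satisfies* (i)–(iii), *for some $Q,L,M$ and some $\sigma\ge\sigma_1$, has a finite planning horizon almost surely.*

*Proof.* If (a) holds, then $A_n\to\infty$, and (b) follows from (16). If (a) fails, take Example 1 with all costs and $M$ multiplied by $100\sigma_1$, and with $\sigma=\sigma_1$. The numbers $A_n$ are then bounded, so (17) gives $\mathbb P(H=\infty)>0$. ∎

Bounded costs and random prices are not enough for these results. Condition (iii) cannot be dropped, even when the $\sigma_i$ are constant.

*Example 2.* Let $Y=\{0,1,2\}$, $D_i=1$, $K_i=\alpha_i=1$, and $\sigma\le1/10$. Let the values of $G_1$ at $0,1,2$ be $(2,20,0)$, and let those of $G_i$ be $(0,20,0)$ for $i\ge2$. Conditions (i) and (ii) hold with $L=3$ and $M=40$. After period $n$, add one period with $\xi_{n+1}=0$ and costs $(0,20,\gamma)$, where $\gamma$ is $1$ or $3$.

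Start from $x_1=-1$, and put $y_0=0$, so that $z_i=1+y_i-y_{i-1}$. Measure all costs as excesses over $n+1+\sum_i\xi_i$.

A plan that visits level $1$ in $k\ge1$ periods makes at most $2k$ downward steps. It therefore saves at most $2k$ set-ups, and $\sum|y_i-y_{i-1}|\le2+4k$. Its cost is at least $20k-2k-(2+4k)/10>17$.

Every other plan is nondecreasing. Staying at $0$ costs $2$. Moving to level $2$ after the first period costs more than $2$. Moving to level $2$ in the first period costs $\gamma+2\xi_1$.

So the unique optimal first level is $2$ when $\gamma=1$, and $0$ when $\gamma=3$. This holds for every $n$ and every price sequence with $|\xi_i|\le\sigma$. No planning horizon exists.

## 4. Applications and limitations

*Perturbations of constant size.* Consider the integer case with $\sigma_i=\sigma$ for all $i$. Put $R=M/(\sigma Q)\ge1$, the ratio of the cost scale to the price deviation on a full stock. Then $A_n=n/R^2$.

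**COROLLARY 1.** *In this setting, under* (i)–(iii), *$\mathbb EH\le C'L^{12}R^2\log(2LQR)$ for an absolute constant $C'$. The exponent of $R$ cannot be lowered.*

*Proof.* By (16), $\mathbb P(H>n)\le\min\{1,\ 256LQ^3R\,2^{-n/(\tau R^2)}\}$. Sum over $n$. In Example 1, (17) gives $\mathbb P(H>n)\ge1/16$ for all $n\le R^2/40000$. ∎

For given $L$ and $R$, the number of stock levels enters only through its logarithm.

*Rolling plans.* Suppose that an $N$-period problem is run with $n$ periods of look-ahead. In period $i$ the manager solves the model consisting of periods $i,\dots,\min(i+n-1,N)$ and uses its first pair $(s,S)$. A look-ahead that is logarithmic in $N$ is enough to make this procedure exactly optimal.

**COROLLARY 2.** *In the setting of Corollary 1, let $0<\epsilon<1$ and $n\ge\tau R^2\log_2(256NLQ^3R/\epsilon)$. With probability at least $1-\epsilon$ over the prices, the rolling plan uses the optimal pair $(s_i,S_i)$ of the $N$-period problem in every period.*

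*Proof.* If $i+n-1\ge N$, the manager solves the true remaining problem. Otherwise that problem is an $n$-continuation of the one that is solved. Apply (16) to the data from period $i$ onward, and add the probabilities. ∎

*Unrestricted inventory levels.* Consider Scarf's model with no restriction on $y_i$. Suppose that the set-up costs and discount factors are as in (i). Suppose that the demand means are bounded away from zero and the second moments are bounded. Suppose also that the $G_i$ are convex, with

$$c|y|-c'\le G_i(y)\le c'(1+|y|)$$

for constants $c>2\sigma$ and $c'$. Continuations are required to obey the same bounds.

The functions $\tilde G_i(y)=G_i(y)+(\xi_i-\alpha_i\xi_{i+1})y$, with $\xi_{i+1}=0$ in the last period, play the role of the one period costs of [18]. Their minimizers lie above a fixed integer $y^-$. Lemmas 1 and 2 of [18], which by §4 of that paper also hold for integer levels, give

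$$\begin{aligned}
J_i(y')-J_i(y)&\ge\tilde G_i(y')-\tilde G_i(y)-K_i &&\text{for }y\le y',\\
J_i(y')-J_i(y)&\le\tilde G_i(y')-\tilde G_i(y) &&\text{for }y\le y'\le y^-.
\end{aligned}$$

With the growth condition, the first inequality bounds $S_i$ above and the second bounds $s_i$ below. These bounds are uniform over periods, prices and continuations. Move the origin and choose $Q$ so that all the parameters lie in $[0,Q]$ and $ED_i^2\le Q^2$. Chebyshev's inequality supplies $L$, and the bounds on the $G_i$ supply $M$.

By Scarf's theorem [16], the $(s,S)$ policy is optimal in the unrestricted model. It is feasible in the restricted one, so backward induction shows that the two models have the same functions $J_i$ on $Y$. They therefore have the same $s_i$ and $S_i$. Hence Theorems 1 and 2 (for stock levels up to $Q$) and the upper bounds in both corollaries apply to the unrestricted model.

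*What is not proved.* The results are statements about almost all prices, and they do not certify a horizon for any particular price sequence. In the continuous case we obtain convergence of the first decision, not an exact horizon. The constant $C$ is far too large for numerical use, and we do not claim that the power of $L$ is best possible. The proof of Lemma 4 uses the fact that total orders nearly equal total demand under every policy. It therefore does not cover lost sales or deterioration, both of which the model of [18] allows.
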